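# Estimation of Multiplicative Faults without a Bias Floor: Finite-Window Bounds and Optimal Asymptotic Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of constant multiplicative faults in stable linear differential-algebraic systems driven by a known input, an unknown deterministic disturbance, and i.i.d. noise with eight moments. The guarantee of Gleizer, Mohajerin Esfahani and Keviczky for this problem concerns a linearization of the estimate, and its bias term does not decrease with more data. We give two estimators based on residuals that are exact in the fault. For the first, we bound the actual error on any window, with no bias floor, provided the regressors are well conditioned and the signal-to-noise ratio exceeds a constant. Large faults are covered under a separation condition. The second applies in discrete time, with known nondegenerate noise and observable latent variables. If the fault is identifiable and an explicit information matrix $\mathcal I$ is nonsingular, its bias after $N$ samples is $O(1/N)$ up to logarithms. For Gaussian noise its mean squared error is at most $(\operatorname{tr}\mathcal I^{-1}+o(1))/N$, and no estimator improves this constant in the local minimax sense.

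## 1 Introduction

Wear, a change of load, or the loss of actuator power alters the coefficients of a plant's equations. Maintenance decisions depend on the size of such *multiplicative* faults, so a monitoring system should estimate them as well as detect them. This is difficult when a fault multiplies a state or a disturbance that is not measured. Eliminating those variables makes the equations nonlinear in the fault, and reconstructing them from noisy data puts noise in the regressors.

Residual generators for differential-algebraic equations (DAEs) [2] were combined with regression in [3]. Gleizer, Mohajerin Esfahani and Keviczky [1] extended this architecture to several faults acting on latent variables. Their main performance result, [1, Theorem 3.2], bounds the bias and variance of the *first-order approximation in the noise* of a least-squares estimate. The bias bound is quadratic in the fault and persists as the window grows. The actual estimate has a further bias, caused by noise, which the approximation does not capture (see Section 5).

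Bias of the second kind is the subject of errors-in-variables identification [4]. Bias compensation and instrumental variables are the classical remedies [5]. Finite-sample bounds for them are proved in [6], for noisy full-state measurements and i.i.d. inputs. For arbitrary noise-free inputs and white measurement noise, [7] gives a consistent frequency-domain estimator and computes its asymptotic covariance. Optimality is harder to settle, because every sample of an unknown signal is an additional parameter. For the static linear functional relationship, an asymptotic minimax bound was obtained by Nussbaum [8]. We know of no such result for the dynamic model of [1], where the fault also changes the noise spectrum and the disturbance may be correlated with the input.

Our contributions are as follows.

1. **A finite-window bound for the actual error.** We construct residuals that are exact in the fault (Lemma 3.1) and analyze a compensated Gauss–Newton iteration, in continuous and discrete time (Theorem 3.1). The bound needs well-conditioned regressors, a sufficiently high signal-to-noise ratio, and either a small fault or a separation condition. For small faults, the *total* mean squared error is at most about half the leading variance term of [1] (Corollary 3.1).

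2. **The optimal asymptotic accuracy.** In discrete time, with known nondegenerate noise and observable latent variables, we give an information matrix $\mathcal I$ for an arbitrary joint spectral measure of input and disturbance (Definition 4.3).

   **2a. Attainment.** One estimator, which does not know that measure, attains $\mathcal I^{-1}/N$ under Gaussian noise whenever the fault is identifiable and $\mathcal I\succ0$. Neither the fault nor the noise has to be small (Theorem 4.1).

   **2b. Converse.** Under Gaussian noise, no estimator has a smaller local worst-case mean squared error. If $\mathcal I$ is singular, none attains the rate $1/N$ in that sense (Theorem 4.2).

Several of our tools are borrowed. Bias compensation comes from the literature surveyed in [4], optimal weighting of moments from [9], and the use of increasingly many instruments from [10]. Placing a Gaussian prior on the unknown signal is a standard device in the static theory, to which [8] belongs.

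Section 2 states the model and the problems. Sections 3 and 4 contain the results, Section 5 works out an example, and Section 6 concludes. The proofs are collected in Section 7.

**Mathematical notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|X\|_{L^k}=(\mathbb E|X|^k)^{1/k}$. A matrix $A$ has conjugate transpose $A^*$, pseudo-inverse $A^\dagger$, and singular values $s_1(A)\ge s_2(A)\ge\cdots$. The notation $\tilde O$ hides powers of $\log N$. Minimizers are chosen measurably.

Normalized Lebesgue measure on the unit circle is $\ell$. Functions of frequency satisfy $A(-\omega)=\overline{A(\omega)}$. A *spectral measure* is a finite positive semidefinite matrix measure with the same symmetry.

## 2 Preliminaries and problem formulation

### 2.1 System model

As in [1], the system is

$$H_f(\mathfrak q)\xi+L_f(\mathfrak q)z+W(\mathfrak q)w=0,\qquad H_f=H+\sum_{i=1}^m f_iH_i',\quad L_f=L+\sum_{i=1}^m f_iL_i'. \tag{1}$$

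The matrices are polynomial in $\mathfrak q$, which is the forward shift or the time derivative. The latent signal $\xi=(x,d)$ contains the state and the disturbance. The measured signal $z=(y,u)$ contains the output and the input. We write $v=(u,d)$ and take $v$ to be deterministic. The fault $f$ lies in a known compact convex set $\mathscr F$ with $0$ in its interior. Signals are defined on the whole time axis, and all filters are in steady state.

**Assumption 2.1 (Noise).** The scalar noise samples are i.i.d., with zero mean, variance $\sigma^2>0$ and finite eighth moment. In continuous time, $w$ is held constant between the equally spaced sampling instants.

**Assumption 2.2 (Stability).** For $g$ in a neighborhood of $\mathscr F$, the columns of $[H_g\ \ L_g]$ that multiply $(x,y)$ form a square matrix whose determinant has only stable zeros. The resulting map $y=G_g^uu+G_g^dd+G_g^ww$ has a stable state-space realization depending smoothly on $g$.

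We split $z=z^0+n$ into its noise-free and noise parts:

$$z^0=Z_fv,\qquad Z_g:=\begin{bmatrix}G_g^u&G_g^d\\ I&0\end{bmatrix},\qquad n=\begin{bmatrix}G_f^w\\0\end{bmatrix}w.$$

### 2.2 The known performance bound

Suppose that $H$ has a polynomial left inverse $H^-$, and let $\mathbf N$ be a polynomial row vector with $\mathbf NH=0$. Let $\mathbf M$ have rows $\mathbf N(H_i'H^-L-L_i')$, and let $\chi$ be a stable polynomial. The estimator of [1] regresses $N$ samples of $\chi^{-1}\mathbf NLz$ on those of $\chi^{-1}\mathbf Mz$.

Let $E_0$ be the noise-free regressor matrix, and put $s_i^0=s_i(E_0)$. For the first-order approximation $\breve f$ of the estimate, [1, Theorem 3.2] states

$$\begin{aligned}|\mathbb E\breve f-f|&\le B_0:=A_0\,m\,|f|^2\,\|(\xi,z)\|_\infty\sqrt N/s_m^0,\\ \operatorname{tr}\operatorname{Var}\breve f&\le2(1+|f|^2)(\eta_W^2+\eta_F^2)\sigma^2\sum_i(s_i^0)^{-2}+B_0^2\eta_F^2\sigma^2\Big(2\sum_i(s_i^0)^{-2}+(s_m^0)^{-2}\Big).\end{aligned}\tag{2}$$

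Here $A_0$ and $\eta_F$ are system gains, and $\eta_W$ is the $\mathscr H_\infty$ norm of the sampled map from $w$ to the nominal residual. For bounded signals $s_m^0=O(\sqrt N)$, so a nonzero $B_0$ does not vanish as $N$ grows.

### 2.3 Problem statement

**Problem 2.1 (Finite-window performance).** Find an estimator whose actual mean squared error has order $\sigma^2\sum_i s_i^{-2}$, where the $s_i$ are the singular values of the noise-free regressor.

**Problem 2.2 (Optimal performance).** Find the smallest asymptotic mean squared error compatible with an unknown disturbance, and an estimator that attains it.

## 3 Fault estimation over a finite window

### 3.1 Exact residual generator design

An *exact annihilator* is a matrix $\mathbf N_g(\mathfrak q)$, polynomial in $g$ and $\mathfrak q$, such that $\mathbf N_gH_g=0$ for all $g$. Negative powers of $\mathfrak q$ are allowed in discrete time. With $R_g:=\mathbf N_gL_g$, equation (1) gives

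$$R_gZ_g=0,\qquad R_fz=R_fn=-\mathbf N_fWw. \tag{3}$$

At the true fault, the residual is therefore pure noise.

**Lemma 3.1 (Exact annihilators).**

*(i) In the setting of Section 2.2, put $\Delta_g=\sum_i g_iH_i'H^-$. Then*

$$\mathbf N_g=(1-\operatorname{tr}\Delta_g)\,\mathbf N\operatorname{adj}(I+\Delta_g) \tag{4}$$

*is an exact annihilator, and $R_g=\mathbf NL-g^\top\mathbf M$ up to terms of degree at least two in $g$.*

*(ii) Put $H_g^*(\mathfrak q)=H_g(\mathfrak q^{-1})^\top$ in discrete time and $H_g^*(\mathfrak q)=H_g(-\mathfrak q)^\top$ in continuous time. Then*

$$\mathbf N_g=\det(H_g^*H_g)I-H_g\operatorname{adj}(H_g^*H_g)H_g^* \tag{5}$$

*is an exact annihilator. Under Assumption 2.2, at each frequency where $H_g$ has full column rank, so do $G_g^d$ and $Z_g$, and $\ker R_g=\operatorname{im}Z_g$.*

*Proof:* See Section 7.1. ■

### 3.2 Fault estimation

Fix an exact annihilator and a stable polynomial $\chi$ that makes $\chi^{-1}\mathbf N_g[L_g\ \ W]$ proper for all $g$. Compared with [1], this costs only a delay in discrete time. In continuous time it may require a filter of higher order.

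Let $\rho(g)$ stack $N$ consecutive samples of $\chi^{-1}R_gz$, and let $\rho^0(g)$ be its noise-free part. The vector $\rho(g)$ is polynomial in $g$, and its coefficients are outputs of a fixed filter bank. Define

$$\tilde E_g=-\partial\rho(g),\qquad E=-\partial\rho^0(f),\qquad s_i=s_i(E).$$

Let $\eta_g$ be the $\mathscr H_\infty$ norm of the sampled map $\chi^{-1}\mathbf N_gW$. When $\eta_g>0$, put

$$b(g)=\frac{\mathbb E_g[\tilde E_g^\top\rho(g)]}{\mathbb E_g|\rho(g)|^2},$$

where $\mathbb E_g$ refers to the system with fault $g$ and $v=0$. By stationarity, $b$ depends on neither $N$ nor $\sigma$. The estimator is the iteration

$$g_{k+1}=\operatorname{proj}_{\mathscr F}\Gamma(g_k),\qquad \Gamma(g)=g+(\tilde E_g^\top\tilde E_g)^\dagger\big(\tilde E_g^\top\rho(g)-|\rho(g)|^2b(g)\big). \tag{6}$$

Repeated Gauss–Newton steps are suggested in [1, Remark 3.2]. The term containing $b$ cancels the mean of the product of regressor noise and residual noise.

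**Theorem 3.1 (Finite-window performance).** *Let Assumptions 2.1 and 2.2 hold, let $\eta_g>0$ on $\mathscr F$, and fix $c\ge1$. There are $C,r>0$, depending only on the model, $\mathscr F$, the filters, $c$ and the normalized eighth moment of the noise, with the following property. Suppose that $s_m>0$,*

$$\sqrt N\,\|z^0\|_\infty\le c\,s_m,\qquad \beta:=\sigma\sqrt N/s_m\le r,$$

*and that one of the following holds:*

*(a) $|f|\le r$ and $g_0=0$;*

*(b) $|\rho^0(g)|\ge c^{-1}s_m|g-f|$ on $\mathscr F$, and $g_0$ minimizes $|\rho(g)|$ over $\mathscr F$.*

*Then, for every $k\ge1$,*

$$\|g_k-f\|_{L^2}\le\big(\eta_f+C\sqrt\beta\big)\,\sigma\Big(\sum_{i=1}^m s_i^{-2}\Big)^{1/2}+C2^{-k}. \tag{7}$$

*Proof:* See Section 7.2. ■

The constants do not depend on $N$. If $s_m$ grows like $\sqrt N$ and the hypotheses hold, then $O(\log N)$ iterations give an error $O(N^{-1/2})$ at a fixed fault and noise level. Up to a system gain, $\beta$ is the inverse signal-to-noise ratio that [1, Remark 3.4] requires to be small.

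**Corollary 3.1 (Small faults).** *In the setting of Section 2.2, let Assumptions 2.1 and 2.2 hold and let $\eta_W>0$. Use (4), $g_0=0$, and a ball $\mathscr F$ on which $\eta_g>0$. For all $c\ge1$ and $\varepsilon>0$ there is $r>0$, independent of $N$, such that*

$$\limsup_{k\to\infty}\mathbb E|g_k-f|^2\le(1+\varepsilon)\,\eta_W^2\sigma^2\sum_{i=1}^m(s_i^0)^{-2}$$

*whenever $\sqrt N\|z^0\|_\infty\le c\,s_m^0$, $\sigma\sqrt N\le r\,s_m^0$ and $|f|\le r$.*

*Proof:* See Section 7.2. ■

Compared with (2), this bound concerns the estimate itself and has no term in $B_0$. The factor $2(1+|f|^2)(\eta_W^2+\eta_F^2)$ is replaced by $(1+\varepsilon)\eta_W^2$.

## 4 Optimal asymptotic accuracy

We now drop the requirement of a high signal-to-noise ratio. Throughout this section the data are $z(1),\dots,z(N)$, the annihilator is (5), and Assumptions 2.1 and 2.2 hold together with the following one.

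**Assumption 4.1 (Observability and nondegenerate noise).** Time is discrete and $\sigma$ is known. For every $g\in\mathscr F$, on the unit circle, $H_g$ has full column rank and $\Phi_g:=\sigma^2G_g^wG_g^{w*}\succ0$.

Under fault $g$, the spectral density of $n$ is $\bar\Phi_g:=\operatorname{diag}(\Phi_g,0)$.

### 4.1 The information matrix

A lower bound must exclude estimators tuned to one value of $f$. We therefore allow the fault and the signals to vary with $N$.

**Definition 4.1 (Convergent experiments).** Let $\mu$ be a spectral measure. We write $(f_N,v_N)\to(f,\mu)$ if $f_N\to f$ in $\mathscr F$, if $\sup_{N,t}(N+|t|)^{-1/4}|v_N(t)|<\infty$, and if

$$\frac1N\sum_{t=1}^Nv_N(t+k)v_N(t)^\top\to\int e^{\mathrm jk\omega}\,\mathrm d\mu\qquad\text{for every }k\in\mathbb Z.$$

A fixed fault and a fixed bounded signal whose sample covariances converge are a special case. The limiting spectral measure of the data is

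$$\mu_z=Z_f\,\mu\,Z_f^*+\bar\Phi_f\,\ell.$$

**Definition 4.2 (Identifiability).** The pair $(f,\mu)$ is *identifiable* if the equality $\mu_z=Z_g\mu'Z_g^*+\bar\Phi_g\ell$, with $g\in\mathscr F$ and $\mu'$ a spectral measure, implies $g=f$.

If this fails, two different faults, driven by stationary Gaussian signals with measures $\mu$ and $\mu'$, produce data with the same law.

We next separate the part of the disturbance that is coherent with the input. Write $\mathrm d\mu=M\,\mathrm d\tau$, with $\tau=\operatorname{tr}\mu$, and put $K=M_{du}M_{uu}^\dagger$. Taking a Schur complement gives

$$\mu=\begin{bmatrix}I\\K\end{bmatrix}\mu_{uu}\begin{bmatrix}I\\K\end{bmatrix}^*+\operatorname{diag}(0,\mu_\perp),\qquad\mu_\perp\succeq0. \tag{8}$$

Let $S$ be the density of the absolutely continuous part of $\mu_\perp$, and set

$$\mu_c=\mu-\operatorname{diag}(0,S)\,\ell\succeq0.$$

From now on, model matrices without a subscript are evaluated at $f$, and a dot denotes their derivative in a direction $a\in\mathbb R^m$. Put $G=G^d$, $G^v=[G^u\ \ G^d]$, and

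$$\Lambda=(G^*\Phi^{-1}G)^{-1},\quad G^+=\Lambda G^*\Phi^{-1},\quad\Pi=\Phi^{-1}(I-GG^+),\quad B=\dot GS+\dot\Phi G^{+*}.$$

Then $\Pi\succeq0$, $\Pi G=0$, $G^+G=I$ and $\Pi\Phi\Pi=\Pi$.

**Definition 4.3 (Information matrix).** The symmetric matrix $\mathcal I=\mathcal I(f,\mu)$ is defined by

$$a^\top\mathcal Ia=\int\operatorname{tr}\big[\Pi\dot G^v\,\mathrm d\mu_c\,\dot G^{v*}\big]+\int\operatorname{tr}\big[\Pi B(S+\Lambda)^{-1}B^*\big]\mathrm d\ell+\frac12\int\operatorname{tr}\big[(\Pi\dot\Phi)^2\big]\mathrm d\ell. \tag{9}$$

All three terms are nonnegative. The first comes from the input and from the parts of the disturbance that are coherent with it or have singular spectrum. The second comes from the remaining broadband disturbance, which is seen only through noise of density $\Lambda$. The third comes from changes in the spectrum of the residual.

### 4.2 An estimator and its optimality

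Let $p=\lceil\log N\rceil$, and take $N$ large enough that $N>2p$ and that $R_g$ involves only powers $\mathfrak q^k$ with $|k|\le p$. Define

$$\zeta(t)=(z(t-p),\dots,z(t+p)),\qquad\hat C=\frac1{N-2p}\sum_{t=p+1}^{N-p}\zeta(t)\zeta(t)^\top.$$

Let $T(g)$ be the covariance of the noise part of $\zeta(t)$ under fault $g$. For a Laurent polynomial $\Psi$ with the dimensions of $R_g$ and degree at most $p$, define $\bar\Psi$ by $\bar\Psi\zeta(t)=(\Psi z)(t)$, and write $\psi=\operatorname{vec}\bar\Psi$. The compensated correlations between residual and data are

$$\hat\varphi(g)=\operatorname{vec}\big[\bar R_g(\hat C-T(g))\big].$$

For a spectral measure $\nu$, define the symmetric matrix $\Omega(g,\nu)$ by

$$\psi^\top\Omega(g,\nu)\psi=\int\operatorname{tr}\big[R_g\bar\Phi_gR_g^*\,\Psi\,\mathrm d\nu\,\Psi^*\big]+\int\operatorname{tr}\big[(R_g\bar\Phi_g\Psi^*)^2\big]\mathrm d\ell. \tag{10}$$

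Finally, let $\hat\nu=N^{-1}\hat z\hat z^*\ell$ be the periodogram, where $\hat z(\omega)=\sum_{t=1}^Nz(t)e^{-\mathrm j\omega t}$.

**Algorithm 1** Fault estimation with optimal weighting

1. Compute a minimizer $\tilde f$ over $\mathscr F$ of $Q_N(g)=|\hat\varphi(g)|+\max\{0,-\lambda_{\min}(\hat C-T(g))\}$.
2. Set $\hat J=\partial\hat\varphi(\tilde f)$ and $\hat\Omega=\Omega(\tilde f,\hat\nu)+I/p$.
3. Return $\hat f_N=\operatorname{proj}_{\mathscr F}\big[\tilde f-(\hat J^\top\hat\Omega^\dagger\hat J)^\dagger\hat J^\top\hat\Omega^\dagger\hat\varphi(\tilde f)\big]$.

For a scalar noise sample $w_0$, let $\kappa\ge1$ be the largest eigenvalue of the covariance matrix of $\big(w_0/\sigma,\,(w_0^2/\sigma^2-1)/\sqrt2\big)$. Gaussian noise has $\kappa=1$.

**Theorem 4.1 (Bias and covariance).** *Let $f\in\operatorname{int}\mathscr F$, let $(f,\mu)$ be identifiable, and let $\mathcal I\succ0$. Along every sequence $(f_N,v_N)\to(f,\mu)$, Algorithm 1 satisfies*

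$$|\mathbb E\hat f_N-f_N|=\tilde O(N^{-1}), \tag{11a}$$

$$N\,\mathbb E\big[(\hat f_N-f_N)(\hat f_N-f_N)^\top\big]\preceq\kappa\,\mathcal I^{-1}+o(1)I. \tag{11b}$$

*Proof:* See Section 7.3. ■

**Theorem 4.2 (Matching lower bound).** *Let the noise be Gaussian, let $f\in\operatorname{int}\mathscr F$, and let $\mu$ be a spectral measure. Fix any bounded input $u$ with spectral measure $\mu_{uu}$. For every sequence of estimators $\hat f_N$, there are faults $f_N$ and deterministic disturbances $d_N$ such that $(f_N,(u,d_N))\to(f,\mu)$ and*

$$\liminf_{N\to\infty}N\,\mathbb E|\hat f_N-f_N|^2\ge\operatorname{tr}\mathcal I^{-1}.$$

*The right-hand side is read as $+\infty$ if $\mathcal I$ is singular.*

*Proof:* See Section 7.4. ■

**Remark 4.1 (Measurement noise).** Suppose that $\Phi_g$ does not depend on $g$, as in the pendulum example of [1]. The noise then cancels in Definition 4.2. Also $B=\dot GS$, so (9) vanishes exactly when $\int\operatorname{tr}[\Pi\dot G^v\,\mathrm d\mu\,\dot G^{v*}]$ does. Identifiability and nonsingularity of $\mathcal I$ are thus properties of the noise-free experiment. When they hold, Theorem 4.1 applies at every noise level.

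**Remark 4.2 (Input design).** If $\mu_{du}=0$, then (9) gives $a^\top\mathcal Ia\ge\int\operatorname{tr}[\Pi\dot G^u\,\mathrm d\mu_{uu}\,\dot G^{u*}]$. This bound is linear in the input spectrum and holds for every uncorrelated disturbance, whatever its power.

## 5 An example

Consider the static system

$$x=u+d+\gamma w_1,\qquad y_1=u+d+w_1,\qquad y_2=fx+w_2,$$

with Gaussian noise. Let $P>0$ be the power of the bounded signal $u+d$. In the form (1) we may take

$$H=\begin{bmatrix}-1&1\\0&1\\0&0\end{bmatrix},\quad H_1'=\begin{bmatrix}0&0\\0&0\\1&0\end{bmatrix},\quad H^-=\begin{bmatrix}-1&1&0\\0&1&0\end{bmatrix},\quad\mathbf N=\begin{bmatrix}0&0&-1\end{bmatrix}.$$

The estimator of [1] regresses $y_2$ on $y_1$. Its second-order terms vanish, so $B_0=0$. Nevertheless, the law of large numbers gives

$$\frac{\sum_t y_1(t)y_2(t)}{\sum_t y_1(t)^2}\to f\,\frac{P+\gamma\sigma^2}{P+\sigma^2}.$$

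The actual estimate is therefore inconsistent unless $f=0$ or $\gamma=1$.

At $f=0$ we have $\Pi=\sigma^{-2}\operatorname{diag}(0,1)$, $\Lambda=\sigma^2$ and $B=(0,S+\gamma\sigma^2)^\top$. Hence

$$\mathcal I=\frac1{\sigma^2}\Big(P-\int S\,\mathrm d\ell+\int\frac{(S+\gamma\sigma^2)^2}{S+\sigma^2}\,\mathrm d\ell\Big).$$

Take $u=0$ and $\gamma=0$. The optimal asymptotic variance is $\sigma^2/(NP)$ for a sinusoidal disturbance. For a flat spectrum of the same power, it is larger by the factor $1+\sigma^2/P$. Both cases have $s_1^2/N\to P$, so the singular values do not determine the attainable accuracy.

Now take $u=0$, $\gamma=-1$ and a flat spectrum with $P=\sigma^2$. Then $\mathcal I=0$. By Theorem 4.2, no estimator has local worst-case mean squared error $O(1/N)$, although the variance bound in (2) has that order.

## 6 Conclusion

Exact residuals and a noise correction remove the bias floor from multiplicative fault estimation. Under the conditions of Theorem 3.1, the actual error obeys a finite-window bound governed by the singular values of the regressor. In the discrete-time Gaussian setting of Section 4, the matrix (9) gives the optimal asymptotic error for every identifiable interior fault.

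Our results concern constant faults and disturbances that do not react to the noise. For large faults, both estimators begin with a global minimization in $m$ variables, for which we claim no complexity bound. We have not determined the optimal constant in continuous time or for non-Gaussian noise.

## 7 Technical proofs

### 7.1 Proof of Lemma 3.1

For (i), $H_g=(I+\Delta_g)H$, so

$$\mathbf N_gH_g=(1-\operatorname{tr}\Delta_g)\det(I+\Delta_g)\,\mathbf NH=0.$$

To first order, $\operatorname{adj}(I+\Delta_g)=I+(\operatorname{tr}\Delta_g)I-\Delta_g$. Thus $\mathbf N_g=\mathbf N-\mathbf N\Delta_g$ to first order, and multiplication by $L_g$ gives the expansion.

For (ii), the adjugate identity gives $\mathbf N_gH_g=0$. Where $H_g$ has full column rank, $\mathbf N_g$ is a positive multiple of the orthogonal projector onto $(\operatorname{im}H_g)^\perp$. Hence $R_gz=0$ exactly when $H_g\xi+L_gz=0$ for some $\xi$. By Assumption 2.2, this means $z\in\operatorname{im}Z_g$. Finally, $G_g^dd=0$ gives $H_g(x,d)=0$ for some $x$, so $d=0$. Thus $G_g^d$ and $Z_g$ are injective. ■

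### 7.2 Proofs of Theorem 3.1 and Corollary 3.1

We begin with a moment bound that is used in all the remaining proofs.

**Lemma 7.1.** *Let $w$ list the scalar noise samples, and let $X=a^\top w+w^\top Aw-\sigma^2\operatorname{tr}A$, with $a$ square summable and $A$ symmetric of finite rank. Then*

$$\|X\|_{L^4}\le C(\sigma|a|+\sigma^2\|A\|_F),\qquad\operatorname{Var}X\le\kappa\,(\sigma^2|a|^2+2\sigma^4\|A\|_F^2).$$

*The last parenthesis is the variance under Gaussian noise, and $C$ depends only on $\mathbb E(w_0/\sigma)^8$.*

*Proof:* The first bound is Whittle's inequality [11]. For the second, the variables $a_iw_i+A_{ii}(w_i^2-\sigma^2)$ and $2A_{ij}w_iw_j$, $i<j$, are mutually uncorrelated. The former have variance at most $\kappa(\sigma^2a_i^2+2\sigma^4A_{ii}^2)$, and the latter have variance $4\sigma^4A_{ij}^2$. Infinite sums follow by truncation. ■

*Proof of Theorem 3.1:* Put $s=s_m$. We have a finite expansion

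$$\rho(g)=\sum_\alpha g^\alpha(\rho_\alpha^0+T_\alpha w).$$

By stability, $|\rho_\alpha^0|\le C\sqrt N\|z^0\|_\infty\le Cs$, and $T_\alpha$ has $O(N)$ rows and norm at most $C$. In particular, $s_1\le Cs$. The function $b$ is Lipschitz on $\mathscr F$, since it is a ratio of smooth functions with a positive denominator.

**The good event.** Let $\mathscr E$ be the event that $|T_\alpha w|^2\le\beta s^2$ for all $\alpha$. The mean of $|T_\alpha w|^2$ is at most $C\beta^2s^2$, which is below $\beta s^2/2$ for small $r$. By Lemma 7.1, its centered $L^4$ norm is at most $C\sigma^2\sqrt N$. Markov's inequality gives

$$\mathbb P(\mathscr E^c)^{1/2}\le C\beta^2/N\le C\beta\sigma/s. \tag{12}$$

On $\mathscr E$, the polynomial $\rho/s$ has bounded coefficients. Since $\rho^0(f)=0$ by (3), we also have

$$|\rho(f)|+\|\tilde E_f-E\|+\sup_{g\in\mathscr F}|\rho(g)-\rho^0(g)|\le C\sqrt\beta\,s. \tag{13}$$

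**The iteration.** Work on $\mathscr E$. Let $g\in\mathscr F$ with $e:=|g-f|\le r_1$, where $r_1$ is a small constant. Then $s_m(\tilde E_g)\ge s/2$, and

$$\rho(g)=\rho(f)-\tilde E_g(g-f)+O(se^2).$$

Substitution in (6) gives

$$\Gamma(g)-f=\tilde E_g^\dagger\rho(f)-|\rho(g)|^2(\tilde E_g^\top\tilde E_g)^{-1}b(g)+O(e^2).$$

On this ball, $s\tilde E_g^\dagger$ and $s^2(\tilde E_g^\top\tilde E_g)^{-1}b(g)$ are bounded and Lipschitz. Moreover, $\big||\rho(g)|^2-|\rho(f)|^2\big|\le Cs^2(\sqrt\beta+e)e$. With (13), it follows that

$$|\Gamma(g)-\Gamma(f)|\le C_1(\sqrt\beta+e)e,\qquad\Delta:=|\Gamma(f)-f|\le C\sqrt\beta.$$

Choose $r_1$, and then $r\le r_1$, so small that $C_1(\sqrt\beta+r_1)\le1/2$ and $\Delta\le r_1/2$.

Put $e_k=|g_k-f|$. In case (a), $e_0\le r_1$. In case (b), minimality and (13) give

$$c^{-1}se_0\le|\rho^0(g_0)|\le|\rho(f)|+C\sqrt\beta\,s\le C\sqrt\beta\,s,$$

so again $e_0\le r_1$ for small $r$. Projection onto $\mathscr F$ does not increase the distance to $f$. By induction, $e_k\le r_1$ and

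$$e_{k+1}\le\Delta+C_1(\sqrt\beta+e_k)e_k\le\Delta+e_k/2.$$

Thus $e_k\le2\Delta+2^{-k}r_1$. Inserting this in the middle expression yields

$$e_k\le(1+C\sqrt\beta)\Delta+C2^{-k},\qquad k\ge1. \tag{14}$$

**The size of $\Delta$.** Let $X=(\tilde E_f-E)^\top\rho(f)-|\rho(f)|^2b(f)$. Its entries are quadratic forms in $w$, with zero mean by the definition of $b$. Lemma 7.1 gives $\|X\|_{L^2}\le C\sigma^2\sqrt N=C\beta\sigma s$.

On $\mathscr E$ we have $(\tilde E_f^\top\tilde E_f)^{-1}E^\top E=I+O(\sqrt\beta)$, so

$$\Delta\le(1+C\sqrt\beta)\big(|E^\dagger\rho(f)|+s^{-2}|X|\big).$$

By (3), $\rho(f)$ has zero mean and covariance at most $\sigma^2\eta_f^2I$. Hence $\mathbb E|E^\dagger\rho(f)|^2\le\sigma^2\eta_f^2\sum_is_i^{-2}$. Combine these estimates with (14) on $\mathscr E$. Off $\mathscr E$, use (12) and $e_k\le\operatorname{diam}\mathscr F$. This proves (7). ■

*Proof of Corollary 3.1:* By Lemma 3.1(i), $E_0=-\partial\rho^0(0)$ and $\eta_0=\eta_W$. Therefore $\|E-E_0\|\le C|f|s_m^0$, which gives $s_i\ge(1-C|f|)s_i^0$. Also $\eta_f\le\eta_W+C|f|$. Apply Theorem 3.1(a) with $2c$ in place of $c$, and decrease $r$. ■

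### 7.3 Proof of Theorem 4.1

**Lemma 7.2 (Filtering).** *If $(f_N,v_N)\to(f,\mu)$, then $Z_{f_N}v_N$ is $O(N^{1/4})$ on $1\le t\le N$, and its sample covariances converge to those of $Z\mu Z^*$. The same holds for any convergent sequence of filters with uniformly exponentially decaying coefficients.*

*Proof:* The first claim follows from the exponential decay. Shifting the window by $k$ replaces at most $|k|$ terms, so $N^{-1}\sum_{t=1}^N|v_N(t+k)|^2\le C(1+|k|)^2$. A fixed shift changes a sample covariance by $O(N^{-1/2})$. Expand the filters and use dominated convergence. ■

We also use the fact that Laurent polynomials are dense for the seminorm $(\int\operatorname{tr}[\Theta\,\mathrm d\nu\,\Theta^*])^{1/2}$ of any spectral measure $\nu$. To see this, truncate $\Theta$ to be bounded and then approximate its entries in $L^2(\operatorname{tr}\nu)$.

Let $V(\Psi)$ be the right-hand side of (10) at $(g,\nu)=(f,\mu_z)$. Define

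$$D_a(\Psi)=\int\operatorname{tr}\big[\Psi^*R\,(\dot Z\,\mathrm d\mu\,Z^*+\dot{\bar\Phi}\,\mathrm d\ell)\big].$$

Since $\dot RZ=-R\dot Z$, the number $-D_a(\Psi)$ is the derivative at $f$, in direction $a$, of the limiting moment

$$g\mapsto\int\operatorname{tr}\big[\Psi^*R_g(\mathrm d\mu_z-\bar\Phi_g\,\mathrm d\ell)\big]. \tag{15}$$

The next lemma shows that these moments carry all the information in (9).

**Lemma 7.3 (Variational bound).** *For every $a$, the supremum of $2D_a(\Psi)-V(\Psi)$ over Laurent polynomials $\Psi$ is at least $a^\top\mathcal Ia$.*

*Proof:* Both functionals are continuous in the uniform norm, so we may use any continuous $\Psi$. Put

$$Y=\begin{bmatrix}I&-G^u\end{bmatrix},\qquad X=\begin{bmatrix}0&I\\G^+&-G^+G^u\end{bmatrix}.$$

Direct multiplication gives

$$XZ=I,\quad\Pi YZ=0,\quad Y\dot Z=\dot G^v,\quad Y\bar\Phi Y^*=\Phi,\quad\Pi Y\bar\Phi X^*=0,\quad X\bar\Phi X^*=\operatorname{diag}(0,\Lambda).$$

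For a continuous $\Theta$ with the dimensions of $G^v$, let

$$U=\Theta X+\tfrac12\dot\Phi\Pi Y,\qquad\Psi^*=U^*\Pi YR^\dagger.$$

By Lemma 3.1(ii), $R$ has constant rank and kernel $\operatorname{im}Z$. Thus $\Psi$ is continuous and $\Psi^*R=U^*\Pi Y$. Moreover,

$$UZ=\Theta,\qquad U\bar\Phi U^*=\Theta\operatorname{diag}(0,\Lambda)\Theta^*+\tfrac14\dot\Phi\Pi\dot\Phi,\qquad\Pi Y\bar\Phi U^*=\tfrac12\Pi\dot\Phi.$$

Let $\iota$ be the last term of (9), and define the measures

$$\mu^+=\mu_c+\operatorname{diag}(0,S+\Lambda)\ell,\qquad\lambda=\dot G^v\mu_c+\begin{bmatrix}0&B\end{bmatrix}\ell.$$

The identities above yield

$$D_a(\Psi)=\iota+\int\operatorname{tr}[\Theta^*\Pi\,\mathrm d\lambda],\qquad V(\Psi)=\iota+\int\operatorname{tr}[\Pi\Theta\,\mathrm d\mu^+\Theta^*]. \tag{16}$$

Choose a symmetric Borel set $\mathscr A$ of full Lebesgue measure that is null for the singular part of $\mu_\perp$. Set

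$$\Theta_\star=\dot G^v+\mathbf 1_{\mathscr A}\big(B(S+\Lambda)^{-1}-\dot G\big)\begin{bmatrix}-K&I\end{bmatrix}.$$

By (8), $\mathbf 1_{\mathscr A}[-K\ \ I]\,\mu_c=0$. Hence $\Theta_\star\mu_c=\dot G^v\mu_c$ and $\Theta_\star\mu^+=\lambda$, and

$$\Theta_\star\mu^+\Theta_\star^*=\dot G^v\mu_c\dot G^{v*}+B(S+\Lambda)^{-1}B^*\ell. \tag{17}$$

To see that this measure is finite, put $B_1=\dot\Phi G^{+*}-\dot G\Lambda$, which is continuous. Then

$$B(S+\Lambda)^{-1}B^*=\dot G(S+\Lambda)\dot G^*+\dot GB_1^*+B_1\dot G^*+B_1(S+\Lambda)^{-1}B_1^*, \tag{18}$$

where $S$ is integrable and $(S+\Lambda)^{-1}\preceq\Lambda^{-1}$.

Completing the square in (16) and using (17), we obtain

$$2D_a(\Psi)-V(\Psi)=a^\top\mathcal Ia-\int\operatorname{tr}\big[\Pi(\Theta-\Theta_\star)\,\mathrm d\mu^+(\Theta-\Theta_\star)^*\big].$$

By density, the last integral can be made arbitrarily small. ■

*Proof of Theorem 4.1:* Fix the sequence of experiments, and let $N$ be large.

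**Step 1: sampling errors.** Let $\Omega_N\succeq0$ be the value that $N\operatorname{Cov}\hat\varphi(f_N)$ would have under Gaussian noise. By (3) and Lemma 7.1,

$$\mathbb E\hat\varphi(f_N)=0,\qquad N\operatorname{Cov}\hat\varphi(f_N)\preceq\kappa\,\Omega_N. \tag{19}$$

Write $r=R_{f_N}z$. By the Gaussian fourth-moment formula, each entry of $\Omega_N$ is $N/(N-2p)^2$ times a sum

$$\sum_{t,t'}\Big(\mathbb E[r_i(t)r_{i'}(t')]\,\mathbb E[z_j(t+k)z_{j'}(t'+k')]+\mathbb E[r_i(t)n_{j'}(t'+k')]\,\mathbb E[n_j(t+k)r_{i'}(t')]\Big),$$

with $|k|,|k'|\le p$. We compare this with the Fourier expansion of (10).

By (3), $r$ is a finite moving average of $w$, so only boundedly many differences $t-t'$ contribute to the first product. For each of them, the sum over $t$ differs from the corresponding periodogram sum by $O(p)$ boundary terms. Each such term is $O(\sqrt N)$ by Lemma 7.2. In the second product the covariances decay exponentially, so Parseval's identity gives the second integral of (10) with error $O(p/N)$. Therefore

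$$\|\Omega_N-\mathbb E\,\Omega(f_N,\hat\nu)\|_F=\tilde O(N^{-1/2}).$$

By Lemmas 7.1 and 7.2, each sample covariance has centered $L^4$ norm $O(N^{-1/2})$. Consequently,

$$\delta_N:=\|\hat C-\mathbb E\hat C\|_F+\|\Omega(f_N,\hat\nu)-\Omega_N\|_F\quad\text{satisfies}\quad\|\delta_N\|_{L^4}=\tilde O(N^{-1/2}). \tag{20}$$

Let $\mathscr E=\{\delta_N\le p^{-\theta}\}$, where $\theta$ is a sufficiently large constant. On $\mathscr E$, the functions $\hat\varphi$ and $\Omega(\cdot,\hat\nu)$ and their first two derivatives are bounded on $\mathscr F$ by a power of $p$ that does not depend on $\theta$.

**Step 2: the initial estimate.** The matrix $\mathbb E\hat C-T(f_N)$ is positive semidefinite and is annihilated by $\bar R_{f_N}$. Hence

$$Q_N(\tilde f)\le Q_N(f_N)\le C\delta_N. \tag{21}$$

For a fixed $j$ at least the degree of the family $R_g$, keep only the central $2j+1$ blocks of $\zeta$. This defines a subvector $\hat\varphi^j$ and a criterion $Q_N^j\le Q_N$. On $\mathscr E$, Lemma 7.2 shows that they converge uniformly to continuous deterministic limits $\varphi^j$ and $Q^j$. The derivatives of $\hat\varphi^j$ converge uniformly as well. The entries of $\varphi^j$ are moments of the form (15), and $Q^j$ is nondecreasing in $j$.

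The form $V$ is nonnegative, being a limit of variances. Since $\mathcal I\succ0$, Lemma 7.3 gives, for every $a\ne0$, a Laurent polynomial with $D_a(\Psi)\ne0$. The kernels of $\partial\varphi^j(f)$ decrease with $j$, so this matrix is injective for some $j$. There are therefore $c_1,r_1>0$ such that, on $\mathscr E$,

$$Q_N(g)\ge c_1|g-f_N|-C\delta_N\qquad\text{when }|g-f|\le r_1. \tag{22}$$

Suppose next that $Q^j(g)=0$ for all $j$, and put $\nu=\mu_z-\bar\Phi_g\ell$. All block Toeplitz matrices of $\nu$ are positive semidefinite, so $\nu\succeq0$ by Herglotz's theorem. All the moments (15) vanish, so $R_g\nu=0$. By Lemma 3.1(ii),

$$\nu=Z_g\mu'Z_g^*,\qquad\mu'=Z_g^\dagger\nu Z_g^{\dagger*}\succeq0.$$

Identifiability now gives $g=f$. By monotonicity and compactness, some $Q^j$ is bounded away from zero on $\{g\in\mathscr F:|g-f|\ge r_1\}$. Together with (21) and (22), this proves

$$|\tilde f-f_N|\le C\delta_N\quad\text{on }\mathscr E. \tag{23}$$

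**Step 3: the information in the moments.** Define

$$J_N=\mathbb E\,\partial\hat\varphi(f_N),\qquad\Omega_N'=\Omega_N+I/p,\qquad\mathcal I_N=J_N^\top\Omega_N'^{-1}J_N.$$

Let $a_N\to a$, and fix a Laurent polynomial $\Psi$, padding its coefficient vector $\psi$ with zeros. Then

$$a_N^\top\mathcal I_Na_N\ge-2\psi^\top J_Na_N-\psi^\top\Omega_N'\psi\longrightarrow2D_a(\Psi)-V(\Psi).$$

Lemma 7.3 and compactness of the unit sphere give $\mathcal I_N\succeq\mathcal I-o(1)I$. Thus

$$\mathcal I_N^{-1}\preceq\mathcal I^{-1}+o(1)I. \tag{24}$$

**Step 4: the correction.** Put $\Xi_N=\mathcal I_N^{-1}J_N^\top\Omega_N'^{-1}$, which has norm $\tilde O(1)$. On $\mathscr E$, (23) gives

$$\|\hat J-J_N\|+\|\hat\Omega-\Omega_N'\|=\tilde O(\delta_N).$$

Since $\|\Omega_N'^{-1}\|\le p$ and (24) holds, the pseudo-inverses in Algorithm 1 are inverses when $\theta$ is large. The gain $\hat\Xi=(\hat J^\top\hat\Omega^{-1}\hat J)^{-1}\hat J^\top\hat\Omega^{-1}$ satisfies $\hat\Xi=\Xi_N+\tilde O(\delta_N)$ and $\hat\Xi\hat J=I$. Taylor's formula gives

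$$\hat\varphi(\tilde f)=\hat\varphi(f_N)+\hat J(\tilde f-f_N)+\tilde O(\delta_N^2).$$

The corrected point is thus close to the interior point $f$, so the projection is inactive, and

$$\hat f_N-f_N=-\Xi_N\hat\varphi(f_N)+\tilde O(\delta_N^2). \tag{25}$$

Off $\mathscr E$, the remainder in (25) is at most $\operatorname{diam}\mathscr F+\tilde O(\delta_N)$. This is again $\tilde O(\delta_N^2)$, because $\delta_N>p^{-\theta}$. By (20), the remainder has $L^2$ norm $\tilde O(N^{-1})$.

The leading term of (25) has zero mean by (19), which proves (11a). Its covariance is at most

$$\frac\kappa N\,\Xi_N\Omega_N'\Xi_N^\top=\frac\kappa N\,\mathcal I_N^{-1}.$$

With (24), this proves (11b). ■

### 7.4 Proof of Theorem 4.2

Projection onto $\mathscr F$ does not increase the error, so we may assume that $\hat f_N\in\mathscr F$. We bound the Bayes risk for a Gaussian disturbance and then select a deterministic realization.

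**Step 1: smoothing the spectral measure.** In (8), $K\mu_{uu}K^*\preceq\mu_{dd}$. We can therefore choose Laurent polynomials $K_j\to K$ in the seminorm of $\mu_{uu}$.

Let $S_j$ be $I/j$ plus the Poisson integral of $\mu_\perp$ at radius $1-1/j$. Then $S_j$ is analytic and positive definite, and $S_j\ell\to\mu_\perp$ weakly. Poisson integrals of a finite measure converge almost everywhere to the density of its absolutely continuous part [12, Chapter 11]. Hence $S_j\to S$ almost everywhere.

Define $\mu_j$ by (8), with $K_j$ and $S_j\ell$ in place of $K$ and $\mu_\perp$. Then $\mu_j\to\mu$ weakly. By (18),

$$a^\top\mathcal I(f,\mu)a=\int\operatorname{tr}[\Pi\dot G^v\,\mathrm d\mu\,\dot G^{v*}]+\int\operatorname{tr}[\Pi B_1(S+\Lambda)^{-1}B_1^*]\,\mathrm d\ell+\text{terms independent of }\mu.$$

Weak convergence handles the first integral, and bounded convergence handles the second. Thus

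$$\mathcal I(f,\mu_j)\to\mathcal I(f,\mu). \tag{26}$$

**Step 2: a least favorable family.** Fix $j$, and write $K,S$ for $K_j,S_j$ in this step. Let $K_g$ and $S_g$ be affine in $g$, equal to $K$ and $S$ at $g=f$, with directional derivatives

$$\dot K=-G^+(\dot G^u+\dot GK),\qquad\dot S=-G^+\big(\dot\Phi+\dot GSG^*+GS\dot G^*\big)G^{+*}.$$

For $g$ near $f$, we have $S_g\succ0$. Under fault $g$, take $d=K_gu+\vartheta$, where $\vartheta$ is a centered stationary Gaussian process with density $S_g$, independent of $w$. The output is Gaussian, with mean $P_gu$ and spectral density $\Sigma_g$, where

$$P_g=G_g^u+G_g^dK_g,\qquad\Sigma_g=\Phi_g+G_g^dS_gG_g^{d*}.$$

Let $\mathsf T_N(A)$ be the block Toeplitz matrix with symbol $A$, and let $\pi_N$ stack $N$ samples of $\dot P_gu$. The Fisher information of the data satisfies

$$a^\top I_N(g)a=\pi_N^\top\mathsf T_N(\Sigma_g)^{-1}\pi_N+\tfrac12\operatorname{tr}\big[(\mathsf T_N(\Sigma_g)^{-1}\mathsf T_N(\dot\Sigma_g))^2\big].$$

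All symbols here, including $\Sigma_g^{-1}$, have exponentially decaying coefficients, uniformly near $f$. For such symbols, the entries of $\mathsf T_N(A)\mathsf T_N(A')-\mathsf T_N(AA')$ have absolute sum $O(1)$. Also $\|\mathsf T_N(\Sigma_g)^{-1}\|=O(1)$, and the entries of $\pi_N$ are bounded. Replacing $\mathsf T_N(\Sigma_g)^{-1}$ by $\mathsf T_N(\Sigma_g^{-1})$ therefore changes the information by $O(\sqrt N)$. With Lemma 7.2, it follows that $I_N(g)/N$ converges boundedly to the continuous limit given by

$$a^\top I_\infty(g)a=\int\operatorname{tr}[\Sigma_g^{-1}\dot P_g\,\mathrm d\mu_{uu}\,\dot P_g^*]+\frac12\int\operatorname{tr}[(\Sigma_g^{-1}\dot\Sigma_g)^2]\,\mathrm d\ell. \tag{27}$$

At $g=f$ we have $\Sigma\Pi=I-GG^+$ and $\Sigma G^{+*}=G(S+\Lambda)$. Hence

$$\Sigma^{-1}=\Pi+G^{+*}(S+\Lambda)^{-1}G^+.$$

Our choice of $\dot K$ and $\dot S$ gives

$$G^+\dot P=0,\quad\Pi\dot P=\Pi(\dot G^u+\dot GK),\quad G^+\dot\Sigma G^{+*}=0,\quad\Pi\dot\Sigma G^{+*}=\Pi B,\quad\Pi\dot\Sigma\Pi=\Pi\dot\Phi\Pi.$$

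Substitution in (27) produces the three terms of (9). Therefore

$$I_\infty(f)=\mathcal I(f,\mu_j). \tag{28}$$

**Step 3: the Bayes risk.** Let $\varpi$ be a smooth, compactly supported prior density for $g$, with finite Fisher information $I_\varpi$. For our smooth nondegenerate Gaussian family, the van Trees inequality [13] states that every estimator satisfies

$$\mathbb E\big[(\hat f_N-g)(\hat f_N-g)^\top\big]\succeq\Big(\int I_N(g)\varpi(g)\,\mathrm dg+I_\varpi\Big)^{-1}.$$

Fix $\varepsilon>0$. Choose $j$ large, and then choose $\varpi$ supported in a sufficiently small ball about $f$, of radius at most $\varepsilon$. By (26) and (28),

$$\liminf_{N\to\infty}N\,\mathbb E|\hat f_N-g|^2\ge\operatorname{tr}(\mathcal I+\varepsilon I)^{-1}. \tag{29}$$

**Step 4: a deterministic disturbance.** Consider the event that both of the following hold:

- $|v(t)|\le(\|u\|_\infty+1)(N+|t|)^{1/4}$ for all $t$;
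- the sample covariances of $v$ at lags $|k|\le1/\varepsilon$ are within $\varepsilon$ of those of $\mu$.

The first condition fails with probability $O(N^{-2})$, by Gaussian tail bounds summed over $t$. For the second, take $j$ large enough and the ball small enough in Step 3. Then, for large $N$, the expected sample covariances are within $\varepsilon/2$ of those of $\mu$, uniformly in $g$. Lemma 7.1 bounds their fluctuations by $O(N^{-1/2})$ in $L^4$, so this condition also fails with probability $O(N^{-2})$.

The loss is bounded, so the complement of the event contributes $o(1)$ to the left-hand side of (29). The pair $(g,d)$ is independent of $w$. For every large $N$, some deterministic pair $(g,d)$ in the event, with $|g-f|\le\varepsilon$, therefore satisfies

$$N\,\mathbb E_{g,d}|\hat f_N-g|^2\ge\operatorname{tr}(\mathcal I+\varepsilon I)^{-1}-\varepsilon.$$

Let $\varepsilon$ decrease to zero sufficiently slowly with $N$. The selected pairs converge to $(f,\mu)$ in the sense of Definition 4.1. The right-hand side tends to $\operatorname{tr}\mathcal I^{-1}$, or to $+\infty$ if $\mathcal I$ is singular. ■
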